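# Limits to Variance Reduction in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Steady-state simulation of a queueing network becomes expensive as the load $\rho$ approaches 1, and adaptive control variates were proposed partly to slow this growth. We show that for some networks no method can make the growth subpolynomial. We construct a fixed multiclass network with Poisson arrivals, exponential service times and preemptive static priorities, in which two classes share a priority level and are served in order of arrival. For a small constant $c>0$, no probabilistic Turing machine that is given the arrival rates can estimate the mean length of a specified queue to within a constant factor in expected time $O((1-\rho)^{-c})$. Here $\rho$ is the load on a virtual bottleneck. The bound rests on no unproved hypothesis. It also applies when the permitted error is a small fraction of the mean population, an accuracy that naïve simulation attains in time polynomial in $1/(1-\rho)$. For a second fixed network, with no shared priority levels, the estimation problem is PSPACE-hard.

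## 1 Introduction

Let $Z$ be the Markov chain that describes a multiclass queueing network, let $f(z)$ be the number of jobs of a given class in state $z$, and consider estimating the steady-state mean $\mu=Ef(Z)$. If $\mathcal A$ is the generator of $Z$, then $\mathcal Au(Z)$ has mean zero for suitably integrable $u$, and so can be used as a control variate. A solution $u$ of Poisson's equation removes all of the variance. We ask whether the cost of heavy traffic can always be avoided by finding a good $u$, or by any other means.

For a single queue at load $\rho$, the time average needs a run of order $(1-\rho)^{-2}$ to reach a fixed relative error [Whitt, 1989, Asmussen, 1992]. The network controls of Henderson and Meyn [2020] reduce variance substantially. Kim and Henderson [2004] point out that they leave its order of growth unchanged, and give this as their first motivation for tuning parameterized controls during the simulation; see also Henderson et al. [2003]. Such statements concern particular estimators. They leave open the possibility of a method whose total cost is bounded, or polynomial in $\log(1/(1-\rho))$, for each fixed network. Statistical lower bounds cannot exclude this, because the simulator knows the model exactly.

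Our main result, Theorem 3, does exclude it. There are a network and a constant $c>0$ such that no probabilistic algorithm estimates $\mu$ to within a constant factor in expected time $O((1-\rho)^{-c})$. The service rates, routing and priorities are fixed, and the input is the vector of arrival rates. Two classes in this network share a priority level. When no ties are allowed we prove PSPACE-hardness instead (Theorem 5). Both results follow from Theorem 2, which shows that a stable priority network can carry out any randomized computation whose length is a small power of $1/(1-\rho)$, and display the outcome in a mean queue length.

The networks are large and built for the purpose, and $c$ is small. We do not claim that the exponent of the naïve estimator is optimal. Heavy traffic means that the arrival rates approach the boundary of the stability region, which here is set by a virtual station. They converge to positive limits, but not along a ray.

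The closest earlier results concern undecidability. Gamarnik [2002, 2007] embeds counter machines in constrained random walks, and shows that stability and exact stationary probabilities are undecidable. Gamarnik and Katz [2009] treat stability of priority networks with deterministic times and some finite buffers, and Gamarnik and Katz [2015] treat the deterministic Skorokhod problem. We take the idea of computing with priorities and reflection maps from these papers. Papadimitriou and Tsitsiklis [1999] prove that optimal control needs exponential time when the network is part of the input. In contrast, we consider coarse estimation in one stable, uncontrolled network with exponential times and infinite buffers. For networks with state space collapse, Brownian approximations are valid under further conditions [Gurvich, 2014, Braverman et al., 2024]. Our networks instead oscillate on the fluid scale.

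Section 2 presents the example behind the construction. Section 3 states Theorem 2 and derives the lower bounds from it. Section 4 rewrites a computation as a recursion that tolerates errors, Section 5 defines the network, and Section 6 shows that it follows the recursion. Section 7 closes with open questions.

Throughout, $T=1/(1-\rho)$ and $|z|$ is the number of jobs in state $z$. The letter $C$ denotes constants that may depend on the network and may change from line to line.

## 2 A Motivating Example

The following network is that of Rybko and Stolyar [1992]; see also Kumar and Seidman [1990]. We call it a *switch* of speed $\beta>1$. It has two routes, $r=0,1$. A job on route $r$ receives a first service at station $r$, at rate $\beta$, and a second at station $1-r$, at rate 1. Second services have preemptive priority. Let $F_r$ and $G_r$ be the numbers of route-$r$ jobs at the two stages, and let $N$ be the total over both routes.

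The queue $G_r$ can grow only when $G_{1-r}=0$. Hence $G_0G_1=0$ in every state reachable from the empty state, and the second stages form a virtual station [Dai and Vande Vate, 2000]. Time is divided into *turns* of route $r$, in which $G_r>0$, and *gaps*, in which $G_0=G_1=0$.

We use Foster's criterion, and the following comparison theorem [Glynn and Zeevi, 2008]. For a positive recurrent chain with bounded rates, if $V,g_1,g_2\ge0$ and $\mathcal AV\le g_1-g_2$, then $Eg_2\le Eg_1$ in steady state.

**Lemma 1** *Let $\beta=4$, and let each route have Poisson arrivals at rate $\rho/2$, where $\rho<1$. Put $\psi=F_02^{-G_0}+F_12^{-G_1}$ and $V_0=N^2+2\psi$. Then*
$$\mathcal AV_0\le 4-2N/T. \tag{1}$$
*The switch is positive recurrent, $EN^3\le CT^3$, and $P(N=m)\le1/T$ for every $m$.*

**Proof.** Jobs depart at rate 1 except in gaps, so
$$\mathcal AN^2\le2-2N/T+2N\,1\{\text{gap}\}.$$
Arrivals contribute at most 1 to $\mathcal A\psi$. If $G_{1-r}>0$ then route $r$ is not served. Otherwise its first stage contributes at most $-2F_r2^{-G_r}$, and its second at most $F_r2^{-G_r}$. Thus $\mathcal A\psi\le1-N\,1\{\text{gap}\}$, which gives (1) and positive recurrence.

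The jumps of $V_0$ are $O(1+N)$, and $N^2\le V_0\le(N+1)^2$. Therefore
$$\mathcal AV_0^2\le C(1+N)^2-4N^3/T\le CT^2-N^3/T,$$
which bounds the third moment. Finally, balancing the flow between levels $m$ and $m+1$ gives $P(N=m+1)\ge\rho P(N=m)$. Iterating and summing gives $1\ge TP(N=m)$. ■

The last argument also shows that there is no stationary distribution when $\rho\ge1$.

So $N$ is of order $T$, as in a single queue. However, we will see that the routes take long turns alternately, each of length about $2N$, and that station $r$ has spare capacity only in the turn of route $r$ and briefly afterwards. Now send a light stream of low-priority jobs through station 0 and then station 1. The stations act like the two gates of a canal lock, and release the stream in batches of size proportional to $N$. A downstream network can then be lightly loaded on average, yet have an unlimited supply of jobs for periods of order $T$. We use these periods to compute.

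## 3 The Lower Bounds

By a *network* we mean finitely many single-server stations and job classes, with infinite buffers, exponential service times and Markov routing. Each class has a fixed priority level at its station. Priorities are preemptive, jobs at the same level are served in order of arrival, and a server never idles while it has work. Service rates and routing probabilities are fixed rationals. The state space consists of the states reachable from the empty state.

Our networks have six Poisson arrival streams, with rates
$$\rho/2,\quad\rho/2,\quad a\lambda_1,\quad b\lambda_2,\quad\lambda_3,\quad\lambda_4,$$
where the $\lambda_i$ are fixed positive rationals. An *instance* is a rational triple $(\rho,a,b)\in[1/2,1)\times[1,2]^2$.

A *machine* is a finite program with finitely many counters and a *tape*, which is a first-in, first-out list of bits. An instruction can do one of the following:

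- increment a counter;
- decrement a counter if it is positive, and branch on whether it was;
- append a bit to the tape;
- remove the oldest bit and branch on it;
- toss a fair coin and branch on it;
- halt.

We require that the program never reads an empty tape. Initially the tape is empty, the first counter holds the input $x$, and the other counters are zero. A machine can simulate a probabilistic Turing machine with polynomial overhead, by cycling its configuration through the tape once for each step.

**Theorem 2** *For every machine there are a network, a class with steady-state mean queue length $\mu$, and rational constants $\gamma\in(0,1/4)$ and $c_0>0$ with the following properties. At most two classes share a priority level, and none do if the machine does not use its tape.*

*(i) Every instance is positive recurrent, with $E|Z|\ge T/4$ and $E|Z|^2\le CT^2$.*

*(ii) For each $\theta>0$, naïve simulation from the empty state estimates $\mu$ to within $\theta T$, with probability at least $3/4$, using $O(T^C)$ transitions.*

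*(iii) For each $\theta>0$ there is an $n_0$ such that the following holds for all integers $n\ge n_0$ and $1\le x\le n$. Let*
$$T\ge n^{10},\qquad a=1+4\gamma x/n,\qquad b=1+4/n. \tag{2}$$
*If on input $x$ the machine halts within $\sqrt n$ instructions with probability at least $1/2$, then $\mu\ge c_0T$. If it halts with probability at most $1/n_0$, then $\mu\le\theta T$.*

Part (iii) is proved in Sections 4–6, and parts (i) and (ii) in the appendix. We first give the consequences.

An *algorithm* is a probabilistic Turing machine that receives an instance in binary. For $0<\theta<c_0$, it *separates at level* $\theta$ if, with probability at least $3/4$, it answers "large" when $\mu\ge c_0T$ and "small" when $\mu\le\theta T$. This is a weak requirement. Suppose an estimator is, with probability $3/4$, within a fixed factor of $\mu$, or within $c_0T/4$ of $\mu$. Comparing it with a suitable multiple of $T$ then separates at some level.

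**Theorem 3** *There are a network as in Theorem 2, a constant $c>0$, and a sequence of instances converging to $(1,1,1)$, each of $O(\log T)$ bits, with the following property. No algorithm that separates these instances at some level has expected running time $O(T^c)$ on them.*

The proof uses the delayed diagonalization of Žák [1983]. That this technique works for probabilistic algorithms with a promise on their inputs is well known in complexity theory.

**Proof.** List the probabilistic Turing machines as $\mathcal P_1,\mathcal P_2,\ldots$, so that each appears infinitely often and the description of $\mathcal P_i$ is computable in time polynomial in $i$. Let $p_i(x)$ be the probability that $\mathcal P_i$, given $x$ in binary, answers "large" within $\sqrt x$ steps.

Divide the sequence $4,16,256,\ldots$ of repeated squares into consecutive blocks. If block $i$ starts at $s_i$, it ends at the first term that is at least $2^{s_i}$. Define a machine that acts as follows on an input $x$ in block $i$.

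- If $x$ is not last in the block, run $\mathcal P_i$ on input $x^2$ for $x$ steps, independently $x$ times. Halt if most of the runs answer "large", and otherwise loop forever.
- If $x$ is last, compute $p_i(s_i)$ exactly by trying all $2^{\sqrt{s_i}}\le x$ sequences of tosses. Halt if $p_i(s_i)<1/2$, and otherwise loop forever.

On other inputs it halts. By universal simulation there is an integer $m$, independent of $i$, such that for $x\ge2$ the machine halts within $x^m$ instructions if it halts at all. Apply Theorem 2 to this machine. Let instance $x$ be given by (2) with $n=x^{2m}$ and $T=n^{10}$. Put $c=1/(60m)$, so that $T^c=x^{1/3}$.

Suppose that an algorithm separates at level $\theta$ in expected time $O(T^c)$. Precede it by the computation of the instance from $x$, and let $i$ be a sufficiently large index of the resulting Turing machine. Call instance $x$ large if $\mu\ge c_0T$, and small if $\mu\le\theta T$. By Markov's inequality, for $x$ in block $i$ we have $p_i(x)\ge2/3$ if $x$ is large and $p_i(x)\le1/3$ if $x$ is small.

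By Theorem 2(iii), the last instance in the block is large if $p_i(s_i)<1/2$, and small otherwise. Next, suppose that $x$ and $x^2$ are in the block and that $x^2$ is large or small. The majority vote on input $x$ errs with probability at most $e^{-x/18}$, so Theorem 2(iii) shows that $x$ has the same type as $x^2$. Working backwards, $s_i$ is large if $p_i(s_i)<1/2$, and small otherwise. Either case contradicts the bounds on $p_i$. ■

**Corollary 4** *On the instances of Theorem 3, no procedure produces, for each integer run length $t\ge1$, an estimator of $\mu$ with mean squared error $O(T^{2+c/2}/t)$ at expected total cost $O(T^{c/2}t)$.*

**Proof.** Take $t$ to be a large constant multiple of $\lceil T^{c/2}\rceil$. By Chebyshev's inequality the error is at most $c_0T/4$ with probability $3/4$, and the expected cost is $O(T^c)$. ■

The corollary covers any adaptive control variate scheme, whatever its parameterization, provided that we count the cost of tuning and evaluating the control. It applies equally to importance sampling, multilevel methods and perfect sampling.

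**Theorem 5** *There is a network as in Theorem 2, with no shared priority levels, for which separation at any fixed level is PSPACE-hard.*

**Proof.** By padding, some PSPACE-complete language is decidable in linear space. Encode a word of length $l$ as the integer $x$ whose binary expansion is 1 followed by that word. The portions of the Turing machine's work tape on either side of its head can be stored in counters of size $2^{O(l)}$. A step then requires multiplication and division by constants, which takes $2^{O(l)}$ instructions with an auxiliary counter. There are $2^{O(l)}$ steps.

Hence a machine that uses only counters halts within $x^m$ instructions on words in the language, for some fixed $m$, and loops forever on other words. Take $n=\max(x^{2m},n_0)$ and $T=n^{10}$ in (2). The instance has $O(l)$ bits and is computable in polynomial time, and Theorem 2(iii) gives the reduction. ■

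**Remark 1** An unconditional bound for the network of Theorem 5 would prove that BPP $\ne$ PSPACE. Its state is a vector of integers, so the simulation in Theorem 2(ii) runs in probabilistic polynomial space, which equals PSPACE [Borodin et al., 1983]. The shared level in Theorem 3 matters because the order of the jobs can store a power of $T$ bits.

**Remark 2** One can arrange for $\rho$ to be the largest server utilization as well. Generate the first two streams by randomly splitting the output of an $M/M/1$ queue with arrival rate $\rho$ and service rate 1. By Burke's theorem, $\mu$ is unchanged.

## 4 Machines as Recursions

We represent a machine by nondecreasing sequences $y_j(0)=0,y_j(1),\ldots$. Two of them, $y_{\rm coin}$ and $y_{\rm tape}$, are supplied externally. The others, called *registers*, satisfy
$$y_j(k+1)=\max\{y_j(k),\ \ell_j(y(k),k)-xe_j\}, \tag{3}$$
where
$$\ell_j(y,k)=\sum_iA_{ji}y_i+\alpha_jk+\alpha_j'$$
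has rational coefficients. Here $e_j=1$ for the register of the first counter, defined below, and $e_j=0$ otherwise. Write $\Delta_j(k)=y_j(k)-y_j(k-1)$, with $\Delta_j(0)=0$.

There are three kinds of register.

- A *copy* of $y_i$ has $\ell_j=y_i$, so that $y_j(k+1)=y_i(k)$.
- A *rectifier* with affine input $g$ has $\ell_j=y_j+g$, so that $\Delta_j(k+1)=g(y(k),k)^+$.
- A *counter register* has $\ell_j=y_{\rm dec}-y_{\rm inc}$, where these two sequences count the decrement and increment commands sent to one counter. Then $y_j$ counts the decrements that found that counter at zero.

We give a copy to $y_{\rm tape}$, to each rectifier and to each counter register. Wherever an increment of one of these appears in a formula below, it is computed as the difference between the sequence and its copy. It is therefore a linear function of $y(k)$.

The finite control works with a vector $\sigma(k)$ of $m$ binary *signals*, each a linear function of increments. Some are *responses*. These are the increments of the counter registers, the increment of $y_{\rm tape}$, and a coin signal. The others are *control signals*, which encode the program state and the commands being issued. Each control signal at step $k+1$ is a Boolean function of $\sigma(k)$, and the zero vector encodes the initial state.

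To realize these Boolean functions we use saturated linear units, as in Siegelmann and Sontag [1995]. For $v\in\{0,1\}^m$, let $D_v(\sigma)$ be the affine function that agrees with Hamming distance from $v$ on binary vectors. Introduce rectifiers with inputs $2-3D_v$ and $1-3D_v$. The difference of their increments is
$$(2-3D_v)^+-(1-3D_v)^+=\begin{cases}1,&D_v\le1/3,\\0,&D_v\ge2/3.\end{cases} \tag{4}$$
Each control signal is the sum of these differences over the appropriate set of $v$.

Each command signal is the input of a rectifier, whose value we call a *command count*. Besides the counter commands, there are counts $y_{\rm w0}$ and $y_{\rm w1}$ for appending 0 and 1, a count for reading, and a count $y_{\rm out}$. The command "out" is issued at every step after the machine halts, and never before. The *head* $y_h$ is an additional copy of the read count, and appears in no $\ell_j$.

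In the error-free run, $y_{\rm tape}(k)$ is the number of ones among the first $y_h(k)$ bits appended. Also $y_{\rm coin}(k)=7(k-1)/5+\xi_k$ for $k\ge1$, where the $\xi_k$ are bits. The coin signal is the difference of the increments of two rectifiers with inputs $g$ and $g-1$, where $g=y_{\rm coin}-7(k-1)/5$. It equals $\xi_k$ at step $k+1$ for $k\ge1$, and its earlier values are bits that we ignore.

A command issued at step $k$ is answered at step $k+2$. The control can therefore execute one instruction every three steps, using a different $\xi_k$ for each toss.

The network will satisfy these relations only approximately. Let $K\le n$, and consider nondecreasing sequences with $y(0)=0$ that satisfy the following through step $K$, with uniform implied constants.

**Assumption A1** Equation (3) holds with an error $O(\eta)$ added to $\ell_j$.

**Assumption A2** For $k\ge1$, $y_{\rm coin}(k)=7(k-1)/5+\xi_k+O(\eta)$.

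**Assumption A3** Put $y_{\rm w}=y_{\rm w0}+y_{\rm w1}$. There is a 1-Lipschitz function $\Psi$ such that $\Psi(y_{\rm w}(k))=y_{\rm w1}(k)+O(\eta)$ and, for $k\ge1$,
$$|y_{\rm tape}(k)-\Psi(y_h(k))|\le\max_{1\le l\le k}\,(y_h(l)-y_{\rm w}(l-1))^++O(\eta).$$

**Lemma 6** *Suppose that **A1–A3** hold through step $K$ and that $n\eta$ is sufficiently small. Then for $k\le K$ all signals and command counts are within $O(n\eta)$ of their error-free values, and every register satisfies*
$$\ell_j(y(k),k)-xe_j-y_j(k)\le4. \tag{5}$$

**Proof.** A copy is a running maximum of approximations to a nondecreasing sequence. It therefore equals the preceding value of that sequence up to $O(\eta)$, and the computed increments are within $O(\eta)$ of the actual ones.

Suppose that through step $k$ the signals are within $1/(3m)$ of their error-free values. By (4), the control signals through step $k+1$ have errors $O(\eta)$, with a constant that does not depend on the earlier errors. Summing, the command counts have errors $O(n\eta)$. So do the counter registers and the head, since a running maximum is 1-Lipschitz in the uniform norm. The coin signal has error $O(\eta)$ by **A2**.

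In the error-free run, $y_h(l)\le y_{\rm w}(l-1)$, and each value of $y_h$ is an earlier value of $y_{\rm w}$. Hence **A3** shows that $y_{\rm tape}$ has error $O(n\eta)$. All signals through step $k+1$ thus have errors at most $Cn\eta\le1/(3m)$, which completes the induction.

Finally, every rectifier input is at most 3, so each increment of a rectifier is at most $3+O(\eta)$. The left side of (5) is at most $1+O(n\eta)$ for a counter register, and at most $3+O(n\eta)$ for a copy. This proves (5). ■

## 5 The Network

The network consists of a *main switch*, which is the switch of Lemma 1, and a *processor*. Four further streams, numbered 1 to 4, visit station 0 and then station 1 of the main switch before entering the processor. At both stations they rank below the switch's own classes, and in the order 1, 2, 3, 4. They therefore have no effect on the switch.

Most stations of the processor are *gates*. Gate $g$ has a high-priority class, with queue length $Q_g$ and service rate 1, whose jobs leave after service. A job sent to a gate joins this class. We say that $g$ *feeds* certain classes at rates $r_1,r_2,\ldots$ if it has a low-priority *supply* class that is served at rate $\sum r_i$ and routed to those classes in proportion to the $r_i$. While its supply lasts, the gate emits jobs at these rates exactly when $Q_g=0$. Supplies play the role of the infinite virtual queues of Kopzon et al. [2009].

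Let $A^+_{ji}$ and $A^-_{ji}$ be the positive and negative parts of $A_{ji}$. The processor is as follows.

**Clock.** There are three gates, numbered 1, 2, 3 modulo 3. Gate $i$ feeds gate $i-1$ at rate 2. Their motion is a constant-amplitude version of the spiral of Bernard and El Kharroubi [1991].

**Registers.** Layer 1 has a gate $j$ for each register. For every sequence $y_i$ except the head, layer 2 has a gate $i'$ and layer 3 has a gate $i''$.

- Each layer-1 gate $j\ne h$ feeds $j'$ at rate 1, and each gate $i'$ feeds $i''$ at rate 1.
- Gates $i'$ and $i''$ feed the layer-1 gate $j$ at rates $A^+_{ji}$ and $A^-_{ji}$, respectively.
- A gate $g$ in layer $l$ is fed by clock gate $l+1$ at rate 2, and by clock gate $l+2$ at rate $1-\gamma p_g$.

Here $p_g=6$ in layers 2 and 3, and $p_j=\alpha_j+6\sum_iA^+_{ji}$ in layer 1. We fix a rational $\gamma>0$ so that $\gamma$, all $\gamma|p_g|$ and all $\gamma|\alpha_j'|$ are at most $1/100$.

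**Coin.** There is a second switch, of speed $6/5$. Clock gate 2 feeds each of its routes at rate $7/5$. A job that finishes route 1 goes to gate ${\rm coin}'$ with probability $\gamma$. All other jobs that finish a route leave.

**Tape.** The station of gate $h$ has two classes, 0 and 1, which share the lower priority level and have service rate 1. Gates w0 and w1 feed them at rate 1, respectively. After service, class-1 jobs go to gate ${\rm tape}'$ and class-0 jobs leave. If the machine does not use its tape, we omit these classes and the associated sequences.

**Output.** Gate "out" feeds an *output gate* at rate $6/\gamma$. The low-priority class at the output gate has service rate 1, and its jobs leave after service. This is the class that $f$ counts.

It remains to specify the four streams. We list the rates at which each should deliver jobs while it is flowing. The total rate of stream $s$ is denoted by $\nu_s$, and its routing probabilities are proportional to the listed rates.

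The *loaded* gates are clock gate 2 and the gates of layers 1 and 2. Put $u_j=1-\gamma\alpha_j'$ in layer 1, and put $u_g=1$ and $e_g=0$ for the other loaded gates. Streams 1, 2 and 3 deliver to each loaded gate $g$ at the respective rates
$$1+e_g/4,\qquad1+u_g/4,\qquad1-(e_g+u_g)/4. \tag{6}$$
Stream 4 delivers to each supply class at its service rate plus 1, and to the class counted by $f$ at rate $1/2$.

Stream $s$ has service rate $8\nu_s/7$ at stations 0 and 1. Its arrival rate is $\kappa\nu_sd_s$, where
$$(d_1,d_2,d_3,d_4)=(a,b,1,3).$$
We fix a small rational $\kappa>0$ so that, for all $a,b\le2$, the four streams bring work at rate at most $1/16$ to station 0, to station 1, and to the processor as a whole. This is possible because every route is finite.

## 6 Sample Path Analysis

Consider any sequence of instances satisfying (2), with $1\le x\le n$ and $n\to\infty$. Start the chain in steady state, and let $N_0$ be the initial population of the main switch. Put
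$$\epsilon_0=T^{1/2}\log T,\qquad\epsilon=\epsilon_0\log^2T,\qquad\eta=n^3\epsilon/T,\qquad U=4\kappa N_0/n.$$
By (2), $n\eta\to0$.

At the start of a gap in either switch, call the route with the larger $F_r$ the *leader*, breaking ties arbitrarily. The gap is *good* if the leader $r$ has $F_r=0$, or if the next turn belongs to $r$ and does not end before $F_r$ reaches zero. A nonempty leader gets the next turn with probability at least $1/2$. Until $F_r$ reaches zero, $G_r$ is then a random walk with upward rate $\beta$ and downward rate 1. So, given the past, each gap is good with probability at least $(1-1/\beta)/2$.

Fix $\zeta\in(0,1)$ and $L>0$. Let $\mathcal E$ be the event that the following hold on $[0,LT]$.

(a) $N_0\ge\zeta T$ and $|Z(0)|\le T/\zeta$.

(b) For each type of transition, the number of occurrences stays within $\epsilon_0$ of its integrated rate.

(c) In each switch, any $\lceil\log^2T\rceil$ consecutive gaps include a good one.

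By Lemma 1 and Theorem 2(i), (a) fails with probability at most $C\zeta+1/T$. Doob's inequality shows that (b) fails with probability $O(\log^{-2}T)$. Under (b) there are $O(T)$ gaps, so a union bound handles (c). Thus
$$P(\mathcal E^c)\le C\zeta+o(1), \tag{7}$$
with $C$ independent of $\zeta$ and $L$.

The estimates below hold on $\mathcal E$ for large $n$, with constants that may depend on $\zeta$ and $L$. We use (b) repeatedly to replace counts by integrated rates. Replacing $\rho$ by 1 changes these by only $O(1)$.

**Lemma 7** *There is an $L_0$, depending on $\zeta$ but not on $L$, such that the following holds during $[L_0T,LT]$. Jobs enter the processor only in batches, which begin at intervals of $4N_0+O(\epsilon)$. The processor is empty when a batch begins. Within a batch the streams enter in order. Stream $s$ enters for a time $d_snU+O(\epsilon)$, at rate $\nu_s$ up to a cumulative error $O(\epsilon)$.*

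**Proof.** In the main switch, $N$ equals $N_0$ plus the total gap time so far, up to $O(\epsilon_0)$. In particular $N>0$, so each gap lasts $O(\epsilon_0)$. Suppose that a turn of route $r$ starts with $F_r=q$. After a time $t$, if the turn is still in progress,
$$F_r=(q-7t/2)^++O(\epsilon_0),\qquad G_r=\min(3t,\,q-t/2)+O(\epsilon_0).$$
So either the turn ends within $O(\epsilon_0)$, or it is *complete*, meaning that it lasts $2q+O(\epsilon_0)$ and leaves $O(\epsilon_0)$ jobs on its route. The turn after a good gap is complete. Any turn in progress at time 0 ends by time $2N_0+O(\epsilon_0)$, and by (c) a complete turn begins within a further $O(\epsilon)$.

Suppose that a complete turn of route $1-r$ has just ended. Until route $r$ begins a complete turn, each gap and each turn of route $r$ lasts $O(\epsilon_0)$. Turns of route $1-r$ occupy at most half the elapsed time plus $O(\epsilon_0)$, since that route gains jobs at rate $1/2$ and loses them at rate 1 during its turns. Thus $\lceil\log^2T\rceil$ gaps take time $O(\epsilon)$, and $r$ is the leader at each. By (c), route $r$ begins a complete turn within $O(\epsilon)$. Call this a *long* turn. Only a bounded number of long turns fit in $[0,LT]$. Hence $N=N_0+O(\epsilon)$, and the routes take long turns alternately, each lasting $2N_0+O(\epsilon)$.

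Station $r$ is available to the four streams when $F_r=G_{1-r}=0$. This first happens at time $2N_0/7+O(\epsilon)$ into a long turn of route $r$. Call the interval from then until the next long turn an *opening* of station $r$. From the first long turn onwards, a station is unavailable outside its openings, and the openings of the two stations are disjoint and alternate. Within an opening, available time accumulates at rate $7/8$ up to $O(\epsilon)$, for a total of $3N_0/2+O(\epsilon)$.

In a period of length $4N_0+O(\epsilon)$, the streams bring at most $N_0/4+O(\epsilon)$ work for each station. By (a), after a bounded number of periods station 0 clears its backlog in every opening, and ends each opening with $O(\epsilon)$ stream jobs. It then passes $4N_0\kappa\nu_sd_s+O(\epsilon)$ jobs of stream $s$ per period.

Station 1 receives no stream jobs during its openings. After a bounded number of further periods, it therefore clears them all in every opening, in priority order and at rates $\nu_s$. This gives batches of the stated form, each lasting less than $N_0$.

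Finally, the expected remaining work in the processor is depleted at rate at least 1 whenever the processor is nonempty. Each batch adds at most $N_0/4+O(\epsilon)$, and is followed by a time of at least $2N_0$ without arrivals. After a bounded number of further periods, the processor is empty whenever a batch begins. ■

Take $L=L_0+10/\zeta$, and consider a batch contained in $[L_0T,LT]$. Reset the time origin to the moment when stream 3 is exhausted. By (2) and (6), each loaded gate then has
$$Q_g(0)=\tfrac14nU\,[(a-1)e_g+(b-1)u_g]+O(\epsilon)=U(u_g+\gamma xe_g)+O(\epsilon), \tag{8}$$
and the rest of the processor is empty.

Stream 4 now flows for a time $3nU+O(\epsilon)$. After the first $O(\epsilon)$ of this time, no supply is empty. Let $I_g(t)$ be the time in $[0,t]$ during which $Q_g=0$. A gate $g$ that feeds a class at rate $r$ has then sent it $rI_g(t)+O(\epsilon)$ jobs by time $t$.

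We use the scaled time $\tau=t/U$, restricted to $[0,3n-1]$. For $i=1,2,3$, let $S_i(\tau)$ be the length of the part of $[0,\tau]$ that lies in $[i-1,i]+3\mathbb Z$. For a gate in one of the layers, put
$$Y_g(\tau)=I_g(U\tau)/(\gamma U).$$
Let $Y_{\rm coin}(\tau)$ and $Y_{\rm tape}(\tau)$ be the numbers of jobs sent by the coin switch to ${\rm coin}'$ and by the tape to ${\rm tape}'$, divided by $\gamma U$. Finally, set $y(0)=0$ and $y_j(k)=Y_j(3k-1)$ for $k\ge1$.

**Lemma 8** *The clock gates satisfy $I_i(U\tau)/U=S_i(\tau)+O(\eta)$. Assumptions **A2** and **A3** hold through step $n-2$. The bits $\xi_k$ in **A2** can be defined on the whole probability space so that they are independent, fair, and independent of the history before the batch.*

**Proof.** Define a *slot* of clock gate $i$ to end when gate $i+1$ empties, at which time a slot of gate $i+1$ begins. A slot of gate 1 begins at time 0.

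Suppose that a slot of gate $i$ begins with gates $i$ and $i-1$ empty and $Q_{i+1}=q$. Gate $i$ is fed only by gate $i+1$, so it stays empty throughout. Gate $i-1$ fills at net rate 1, and is nonempty after the first $O(\epsilon)$. Gate $i+1$ therefore receives only $O(\epsilon)$ jobs. The slot lasts $q+O(\epsilon)$ and ends with $Q_{i-1}=q+O(\epsilon)$, which is the same configuration with the indices advanced. By (8), every slot has length $U+O(n\epsilon)$, and the $l$th ends at $lU+O(n^2\epsilon)$. Since $n^2\epsilon/U=O(\eta)$, the first claim follows.

Now suppose that the coin switch is empty at the start of a slot of gate 2, and let $U'$ be the length of that slot. Jobs arrive to each route faster than its first stage can serve them. So both first stages are nonempty from time $O(\epsilon_0)$ until the slot ends. During a turn in this interval, $G_r$ grows at net rate $1/5$. Each turn thus ends within $O(\epsilon_0)$ or outlasts the slot, and by (c) one of the latter kind starts within $O(\epsilon)$.

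Each route receives $7U'/5+O(\epsilon)$ jobs in all, and arrivals stop within $O(\epsilon)$ of the end of the slot. During the turn just found,
$$G_r=\min(6t/5,\,7U'/5)-t+O(\epsilon),$$
where $t$ is measured from the start of the slot. The turn therefore ends at $7U'/5+O(\epsilon)$, leaving $O(\epsilon)$ jobs on its route. The other route is now the leader. By (c), within $O(\epsilon)$ it starts a turn that also lasts $7U'/5+O(\epsilon)$. The remaining $O(\epsilon)$ jobs leave in time $O(\epsilon)$. Since $14/5<3$, the switch is empty before the next slot of gate 2.

Let $\xi_k$ be the route whose turn is in progress at the end of the $k$th slot of gate 2. Up to $O(\eta)$, $Y_{\rm coin}$ is the scaled time spent in turns of route 1. This gives **A2**.

If the coin switch is nonempty at the start of the slot, or no turn is in progress at its end, let $\xi_k$ instead be an auxiliary fair bit. Batches and slots can be defined by stopping times on every path. In particular, a batch begins when station 1 first becomes available after station 0 has been available. The coin switch does not influence the clock or its supplies, and its two routes are symmetric. By the strong Markov property, $\xi_k$ is fair given the history up to the start of its slot. This proves the last claim.

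For **A3**, let $\Psi(s)$ be the number of class-1 jobs among the first $\gamma Us$ jobs to join the tape, divided by $\gamma U$. Interpolate linearly, and keep $\Psi$ constant after the last job. It is 1-Lipschitz and satisfies the first relation in **A3**. Service is in order of arrival, so $Y_{\rm tape}$ is $\Psi$ evaluated at the scaled number of jobs served. Up to $O(\eta)$, that number is $Y_h$ minus the capacity lost while the tape was empty. Considering the last time the tape was empty bounds the loss by
$$\sup_{s\le\tau}\,(Y_h(s)-Y_{\rm w0}(s)-Y_{\rm w1}(s))^++O(\eta).$$
Monotonicity of the $Y_j$ now gives the second relation. ■

**Lemma 9** *Assumption **A1** holds through step $n-2$.*

**Proof.** Let $W_l(\tau)$ be the smaller of 1 and the distance from $\tau$ to $l+3\mathbb Z$. Then $W_l=W_l(0)-S_l+S_{l+1}$. Counting arrivals and departures, and using (8) and Lemma 8, we find for a gate $g$ in layer $l$ that
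$$Q_g(U\tau)/U=W_l(\tau)+\gamma[Y_g(\tau)-\Phi_g(\tau)]+O(\eta), \tag{9}$$
where
$$\begin{aligned}
\Phi_j&=\alpha_j'-xe_j+p_jS_3-\sum_i\left(A^+_{ji}Y_{i'}+A^-_{ji}Y_{i''}\right),\\
\Phi_{i'}&=6S_1-Y_i,\\
\Phi_{i''}&=6S_2-Y_{i'}.
\end{aligned}$$
Since $Q_g\ge0$, and $Y_g$ increases only when $Q_g=0$, the one-dimensional reflection formula gives
$$Y_g(\tau)=\max\Big\{Y_g(\tau_0),\ \sup_{\tau_0\le s\le\tau}\big[\Phi_g(s)-W_l(s)/\gamma\big]+O(\eta)\Big\}. \tag{10}$$

We prove by induction on $k$ that **A1** holds through step $k$, and that at time $3k+1/2$ we have $Y_j=y_j(k)$ in layer 1 and
$$Y_{i'}=6k-y_i(k)+O(\eta),\qquad Y_{i''}=y_i(k)+O(\eta). \tag{11}$$

All the $Y$'s are nondecreasing and enter $\Phi_g-Y_g$ with nonpositive coefficients. So $\Phi_g-Y_g$ rises by at most $|p_g|$ over an interval of length 3. By (9) and the choice of $\gamma$, the gates of layers 1 and 2 are nonempty on $[0,1/2]$. There (10) gives $Y_{i''}=O(\eta)$. This proves the case $k=0$.

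Assume the claim for some $k<n-2$. At time $3k+1/2$, (11) gives
$$\Phi_j=\ell_j(y(k),k)-xe_j+O(\eta). \tag{12}$$
By Lemma 6 and (11), $\Phi_g-Y_g\le5$ at that time in all three layers. Hence $\gamma(\Phi_g-Y_g)\le6/100$ throughout $[3k+1/2,\,3k+7/2]$. In this interval, (9) shows that a gate in layer $l$ can be empty only within distance $1/4$ of $3k+l$. We consider these three windows in order.

In the first window, $S_3$ and the $Y$'s of layers 2 and 3 are constant. So (12) still holds, and the supremum in (10) over the window is attained at $3k+1$. This gives **A1** at step $k+1$. Moreover, $y_i(k+1)-y_i(k)\le5$ for every $i$. For registers this follows from (5). For the tape, the increment is at most that of the head plus $O(\eta)$, and for the coin we use **A2**.

In the second window, $S_1=k+1$ and $Y_i=y_i(k+1)$, except for the coin. The function $Y_{\rm coin}$ is within $O(\eta)$ of a 1-Lipschitz function, whereas $W_2/\gamma$ has slopes of magnitude at least 100. In every case the supremum over the window is therefore $6(k+1)-y_i(k+1)+O(\eta)$. This exceeds the previous value of $Y_{i'}$, and so becomes its new value.

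In the third window, $S_2=k+1$ and $Y_{i'}$ is constant. Thus $Y_{i''}$ becomes the larger of its previous value and $y_i(k+1)+O(\eta)$. Since $y_i$ is nondecreasing, (11) holds at step $k+1$.

The constants do not grow with $k$. The error in layer 2 is replaced at every step, and the error in layer 3 is bounded by a maximum, rather than a sum, of errors from single steps. ■

We can now complete the main argument.

**Proof of Theorem 2(iii).** By Lemmas 6, 8 and 9, in each batch $y_{\rm out}(k)$ is within $o(1)$ of its error-free value for $k\le n-2$. The error-free run is that of the machine on input $x$, with the tosses of that batch. By scaled time $\tau$, the output gate has received $6UY_{\rm out}(\tau)+O(\epsilon)$ jobs.

Suppose first that the machine halts within $\sqrt n$ instructions with probability at least $1/2$. Fix $\zeta$ so that the right side of (7) is eventually below $1/4$. With probability at least $1/4$, the event $\mathcal E$ occurs and the run in the first batch after $L_0T$ halts within $\sqrt n$ instructions. In that case
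$$Y_{\rm out}(\tau)\ge\tau/3-3\sqrt n-O(1)\qquad\text{for }\tau\le2n,$$
so the output gate is nonempty for $n/2\le\tau\le2n$. The class counted by $f$ receives no service in this interval, and hence $f\ge nU/5$ for $n\le\tau\le2n$. Since $nU\ge4\kappa\zeta T$, stationarity gives
$$\mu LT=E\int_0^{LT}f(Z(t))\,dt\ge\frac{(4\kappa\zeta T)^2}{20}.$$
Thus $\mu\ge c_0T$ for large $n$, where $c_0>0$ depends only on the network.

Suppose instead that the halting probability tends to zero, and let $\zeta$ be arbitrary. On $\mathcal E$ there are a bounded number of batches in $[L_0T,LT]$. Outside an event of probability $o(1)$, none of their runs halts. In such a batch the output gate is busy for a total time $o(U)$ up to $\tau=3n-7$. The class counted by $f$ starts empty, and has arrival rate $1/2$ and service rate 1. So $f=o(U)$ until then. It receives only $O(U)$ further jobs before the next batch.

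It follows that $f=O(U)=o(T)$ at the fixed time $(L_0+5/\zeta)T$, outside an event of probability $C\zeta+o(1)$. The Cauchy–Schwarz inequality and Theorem 2(i) give $\limsup\mu/T\le C\sqrt\zeta$. Since $\zeta$ was arbitrary, $\mu/T\to0$.

Both conclusions hold along every admissible sequence of instances, which gives the stated $n_0$. ■

## 7 Final Remarks

For the network of Theorem 3, the cost of estimating $\mu$ to within a small fraction of the mean population is at most polynomial in $1/(1-\rho)$, and no method makes it subpolynomial. A general guarantee that adaptive control variates remove the cost of heavy traffic must therefore assume more than stability, exponential times, static priorities and moment bounds of the usual order.

Theorem 2 also limits what heavy-traffic approximations can do. Apply it to a universal counter machine, fix $x$, and let $n\to\infty$ with $T=n^{10}$. Then $(1-\rho)\mu\to0$ if and only if the machine does not halt on $x$. Whether this limit vanishes is thus undecidable, for one fixed network with no shared priority levels.

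We do not know how large the exponent $c$ can be made. Nor do we know whether the lower bound holds when all arrival rates are scaled by a common factor.

## Appendix: Additional Proofs

### Proof of Theorem 2(i)

The empty state can be reached from every state, so the chain is irreducible. Let $H_0$, $H_1$ and $H_2$ be the expected service time still owed to the jobs now in the network by station 0, by station 1, and by the whole processor. These are linear functions of the queue lengths, and $|z|\le N+C(H_0+H_1+H_2)$.

Each $H_i$ receives work at rate at most $5/8+1/16$. So $\mathcal AH_i\le-1/4$ whenever the corresponding station, or some station of the processor, is busy. Otherwise we have, respectively,
$$H_0\le N,\qquad H_1\le C(N+H_0),\qquad H_2\le CH_1.$$
Jumps and rates are bounded. Hence, for $p=1,2$,
$$\mathcal AH_i^{p+1}\le-\tfrac14H_i^p+C\Big(1+N+\sum_{l<i}H_l\Big)^p.$$
A combination $V_p$ of the $H_i^{p+1}$ with suitable positive weights therefore satisfies
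$$\mathcal AV_p\le-|z|^p+C(1+N)^p. \tag{13}$$

Let $V=V_0+c_1V_1/T$, where $c_1>0$ is a sufficiently small constant. By (1) and (13),
$$\mathcal AV\le C-c_1|z|/T,\qquad 0\le V\le C|z|^2, \tag{14}$$
uniformly over the instances. Foster's criterion gives positive recurrence. The comparison theorem, (13) with $p=2$, and Lemma 1 give $E|Z|^2\le CT^2$. Finally, $P(N=m)\le1/T$ implies that $EN\ge(T-1)/2\ge T/4$. ■

### Proof of Theorem 2(ii)

Let $R$ be the time needed to reach the empty state. By (14), there is a constant $K$ such that, at any load $1-1/T'\in[1/2,1)$, the chain reaches $\{|z|\le KT'\}$ from a state $z$ in expected time at most $C|z|^2$.

Let $2K\le m\le KT$, and start with at most $2m$ jobs. At load $1-K/m$, the population falls to $m$ or below within time $Cm^2$ with probability at least $1/2$. The arrival rates at this load differ from the true ones by at most $K/m$. Over a time $Cm^2$, the likelihood ratio therefore has a bounded second moment. By the Cauchy–Schwarz inequality, the same event has probability bounded below by a positive constant at the true load.

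Apply this $O(\log T)$ times, and then empty the bounded remaining population directly. From $\{|z|\le KT\}$, the chain thus empties within time $CT^2$ with probability at least $T^{-C}$. At the end of such an attempt the population has second moment $O(T^4)$, so the expected time to return to that set is $O(T^4)$. Repeated attempts, together with part (i), show that $ER\le T^C$ from a stationary start.

Now uniformize the chain and measure $R$ in steps, which changes this bound by a constant factor. After step $R$, the stationary chain is a copy of the chain started empty. Shifting a window of $t$ steps by $R$ changes the fraction of time spent in any set by at most $R/t$. So the state of the chain started empty, observed at a uniformly chosen one of its first $t$ steps, is within $ER/t$ of stationarity in total variation.

By part (i) and Chebyshev's inequality, an average of $f$ over $M=\lceil C/\theta^2\rceil$ independent stationary states is within $\theta T$ of $\mu$ with probability at least $7/8$. Replace these states by $M$ independent simulated ones, with $t=\lceil8MT^C\rceil$. The probability decreases by at most $1/8$. ■
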